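# The Optimal Exponential Rate of Multiple-Try PMMH with an Independent Proposal and a Tuned Resampling Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple-try particle marginal Metropolis-Hastings (PMMH) algorithm of Kamihigashi and Watanabe (2016) reduces $I$ independent weighted tries to one candidate, which enters the acceptance test with the average weight. We replace this reduction by the best rule that sees only the $I$ weights and preserves the posterior in every model. The rule may be tuned to the law of the weight $w$ of one try. We show that the optimal exponential rate of the stationary rejection probability, defined as the upper limit of its $I$th root, is

$$\max\Big\{\sup_{r\ge1}\,\inf_{c}E|1-cw|^r,\ Ee^{-\tau w}\Big\},\qquad \tau=\sup\{t\ge0:Ee^{tw}<\infty\}.$$

We also show the following. (i) For bounded $w$, the same rate is optimal for the largest autocorrelation. It beats $I$ successive single-try steps unless the largest weight has posterior probability at least $1/2$. (ii) If $w$ is less than twice its posterior median, an explicit rule of cost $O(I)$ minimizes the rejection probability up to a factor $2+o(1)$. (iii) No sequence of rules attains the optimal rate in all models. The general upper bound is an existence result, obtained from Cartan's theorem in several complex variables.

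**Keywords:** multiple-try method; particle marginal Metropolis-Hastings; proper weighting; error exponent; lower bound

## 1 Introduction

Parallel hardware makes it cheap to evaluate many proposals at once, and multiple-try methods (Liu et al., 2000) are a standard way to use them. Kamihigashi and Watanabe (2016), henceforth KW, combine this idea with the PMMH algorithm of Andrieu et al. (2010). Their algorithm, MTiPMMH, runs $I$ independent particle filters, resamples one, and assigns it the average of the $I$ importance weights. Its static version is called MTiMH. A batch is summarized without reference to the current state, so all batches can be processed in parallel. KW prove that, as $I\uparrow\infty$, the acceptance probability tends to 1 and the autocorrelations of bounded parameters tend to 0.

Later work supplies rates. Deligiannidis et al. (2024) bound the rejection probability of this scheme by $O(I^{-1/2})$ under a second moment condition. Yang and Liu (2023) and Bertholom et al. (2026) find the exact convergence rates of other multiple-try independence samplers. None of these beats the *thinned chain*, which makes $I$ single-try steps per iteration. If the weight $w$ has mean $Z$ and essential supremum $b$, the thinned chain has rate $(1-Z/b)^I$. This is also the minimax error of selecting one of $I$ proposals when only $b/Z$ is prescribed (Shin et al., 2026; Kurennoy et al., 2026).

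We ask how far KW's conclusions can be improved in a given model while keeping the structure of their algorithm. We allow any rule that turns the $I$ weights into a selected index and a summary weight, provided that the posterior is preserved in every model. The rule may be tuned to the model at hand, but wrong tuning must not cause bias. Our main result gives the optimal exponential rate of the rejection probability for every weight distribution.

The rate is less than 1 exactly when $w$ has an exponential moment. Exponential decay is thus possible for unbounded weights, where the thinned chain does not achieve it. For bounded weights with no atom at $b$, the rate is strictly smaller than $1-Z/b$, and it also governs autocorrelations. Hence the known ordering between multiple tries and thinning is reversed for tuned rules and large $I$.

Several ingredients come from earlier work. Our validity condition is proper weighting (Liu, 2001), which Martino et al. (2018) apply to summaries of batches. Skare et al. (2003) use leave-one-out weights to reduce resampling bias. The translation of exact simulation into polynomial identities with positive coefficients, and the link between analyticity and exponential tails, are familiar from Bernoulli factories (Mossel and Peres, 2005; Nacu and Peres, 2005). Our Lemma A.3 adapts the classical proof of Pólya's positivity theorem. To our knowledge, the formula for the rate and the two bounds that establish it are new.

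Section 2 defines the class of algorithms. Section 3 states the results for static models, and Section 4 transfers them to state space models. Section 5 gives examples, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Preliminaries

We write $[1:I]=\{1,\dots,I\}$ and $a\wedge a'=\min\{a,a'\}$. The vector $w^{-i}$ is $w^{1:I}$ with its $i$th entry removed. All functions are Borel, and $I\ge2$.

### 2.1 Models and Rules

A *model* consists of an atomless probability measure $q$ on a Borel subset $\Theta$ of a Euclidean space, and a weight function $w:\Theta\to(0,\infty)$ with $Z=\int w\,dq<\infty$. The target is $\pi=wq/Z$. We also write $w$ for the random variable $w(\theta)$ with $\theta\sim q$. Its law is $F$, and $b=\operatorname{ess\,sup}w$. Every law on $(0,\infty)$ with a finite mean arises in this way.

A *rule* is a Markov kernel that maps $w^{1:I}$ to a pair $(i^*,w^*)\in[1:I]\times[0,\infty)$.

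> **Algorithm 1: MTiMH with a General Rule.** For $j=1,\dots,J$:
> 1. Draw $\theta^1,\dots,\theta^I$ independently from $q$, and set $w^i=w(\theta^i)$.
> 2. Obtain $(i^*,w^*)$ from the rule, and set $\theta^*=\theta^{i^*}$.
> 3. With probability $1\wedge(w^*/w_{j-1})$, set $(\theta_j,w_j)=(\theta^*,w^*)$. Otherwise keep the previous state. Always accept if $j=1$ or $w_{j-1}=0$.

Let $Q$ be the law of $(\theta^*,w^*)$. Algorithm 1 is an independence sampler with proposal $Q$ and stationary law $\Pi=w^*Q/Ew^*$. We call a rule *valid* if, in every model, $0<Ew^*<\infty$ and the first marginal of $\Pi$ is $\pi$:

$$E[w^*1\{\theta^*\in B\}]=\pi(B)\,Ew^*\quad\text{for all Borel }B. \tag{1}$$

KW use the valid rule that draws $i^*$ with probabilities proportional to $w^i$ and sets $w^*=I^{-1}\sum_iw^i$.

### 2.2 Measures of Performance

For a valid rule and the stationary chain, we consider three quantities:

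- $R$ is the probability of a rejection.
- $C$ is the supremum of $Cor(f(\theta_1),f(\theta_2))$ over bounded $f$ with positive variance.
- $\Lambda=1-Ew^*/\operatorname{ess\,sup}w^*$ is the classical convergence rate of an independence sampler (Liu, 1996; Mengersen and Tweedie, 1996).

The following elementary facts relate them to the distance from i.i.d. sampling.

**Proposition 2.1.** *Consider a valid rule, and let $w^{**}$ be an independent copy of $w^*$.*

*(a) $R=E|w^*-w^{**}|/(2Ew^*)$.*

*(b) For $J\ge2$, the total variation distance between the stationary law of $\theta_{1:J}$ and $\pi^{\otimes J}$ lies in $[R,2JR]$.*

*(c) $R\le C\le\Lambda$. Stationary autocorrelations at lag $j$ are at most $\Lambda^j$ in absolute value. The law of $\theta_{j+1}$ in Algorithm 1 is within $\Lambda^j$ of $\pi$ in total variation.*

*Proof.* Scale $w^*$ to have mean 1. The stationary acceptance probability is $E(w^*\wedge w^{**})$, which gives (a). By Jensen's inequality, $E|w^*-1|\le2R$.

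A rejection repeats $\theta$, and this is a null event under $\pi^{\otimes J}$. This gives the lower bound in (b). Now consider $\Pi^{\otimes J}$ and the part of the stationary path law on which every proposal is accepted. Both have density at least $\prod_j(w_j\wedge w_j^{-1})$ with respect to $Q^{\otimes J}$. Each factor has mean at least $1-E|w^*-1|$, which gives the upper bound.

For (c), split $\Theta$ into $2n$ cells of equal $\pi$-measure. Let $f=1$ on a uniformly chosen half of the cells and $f=-1$ on the rest. The correlation, averaged over this choice, is at least $R-1/(2n-1)$. Hence $R\le C$. Finally, the transition kernel dominates $(1-\Lambda)\Pi$. It therefore equals $(1-\Lambda)\Pi+\Lambda P'$ for a $\Pi$-invariant kernel $P'$, and the remaining claims follow. □

For KW's rule, $\Lambda=1-Z/b$ for every $I$. Moreover, $R$ is at least of order $I^{-1/2}$ unless $w$ is constant, by Hornich's lower bound for the mean absolute deviation of a sample mean (see Mattner, 2003).

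For the thinned chain, the stationary probability of not moving is

$$\int\big[E(1-w/w(\theta))_+\big]^I\,\pi(d\theta). \tag{2}$$

Its $I$th root tends to $1-Z/b$, which equals 1 when $b=\infty$.

## 3 Optimal Rules for MTiMH

For a symmetric function $h\ge0$ of $I-1$ weights, define

$$W_h(w^{1:I})=\sum_{i=1}^Iw^i\,h(w^{-i}).$$

For $h>0$, the *$h$-rule* draws $i^*$ with probabilities proportional to $w^ih(w^{-i})$ and sets $w^*=W_h$. KW's rule has $h=1/I$. Our first result shows that validity forces this leave-one-out form.

We may always precede a rule by a uniform random permutation of the batch, since this does not change $Q$. We call the resulting rule *symmetrized*.

**Proposition 3.1.** *For every symmetrized valid rule there is a symmetric $h\ge0$, depending only on the rule, such that*

$$E[w^*1\{i^*=i\}\mid w^{1:I}]=w^ih(w^{-i}),\qquad i\in[1:I]. \tag{3}$$

*Conversely, any rule that satisfies (3) with a bounded symmetric $h>0$ is valid.*

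*Proof.* The kernel defines the left side of (3) pointwise as $a(w^i;w^{-i})$, where $a$ is symmetric in its last $I-1$ arguments. Let $V\subset(0,\infty)$ be finite with $1\in V$, and let $F$ have masses $f_v>0$ on $V$. Taking $B=\{w=u\}$ in (1) gives

$$\sum_{v\in V^{I-1}}\frac{a(u;v)}{u}\prod_kf_{v_k}=\frac{Ew^*}{IZ},\qquad u\in V.$$

For different $u$, the left sides are homogeneous polynomials in $f$ that agree on the open simplex. Their coefficients therefore agree, so $a(u;v)=u\,a(1;v)$. Since $V$ is arbitrary, (3) holds with $h=a(1;\cdot)$.

Conversely, (3) and independence give $E[w^*1\{\theta^*\in B\}]=IZ\,\pi(B)\,Eh$. □

Fix a model. Let $R_I^*$, $C_I^*$, and $\Lambda_I^*$ be the infima of $R$, $C$, and $\Lambda$ over all valid rules with $I$ tries. Define

$$m_r=\inf_{c\in\mathbb R}E|1-cw|^r,\qquad \rho=\sup_{r\ge1}m_r,$$

$$L(t)=Ee^{-tw},\qquad\tau=\sup\{t\ge0:Ee^{tw}<\infty\},$$

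with $L(\infty)=0$. Taking $c=0$ shows that $\rho\le1$. Our main result is the following.

**Theorem 3.1.** *In every model,*

$$\limsup_{I\uparrow\infty}\,(R_I^*)^{1/I}=\max\{\rho,L(\tau)\}. \tag{4}$$

*This number is less than 1 if and only if $\tau>0$. If $\tau=\infty$, the limit exists and equals $\rho$.*

The proof is in Appendix A. For bounded weights, one sequence of rules controls all three measures of performance.

**Theorem 3.2.** *Suppose that $b<\infty$. Then $\Lambda_I^*\ge\rho^I$ for every $I$, and*

$$\lim_{I\uparrow\infty}(R_I^*)^{1/I}=\lim_{I\uparrow\infty}(C_I^*)^{1/I}=\lim_{I\uparrow\infty}(\Lambda_I^*)^{1/I}=\rho.$$

*Moreover, $\rho\le1-Z/b$, with strict inequality if and only if $\pi\{w=b\}<1/2$.*

The proof is in Appendix B. The rules behind these two theorems are not explicit. When the weights are moderate, the following rule suffices. Rejection sampling succeeds if at least one try is marked, whereas this rule asks for an odd number of marks.

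> **Algorithm 2: The Parity Rule with Parameter $c>0$.**
> 1. Set $p_i=cw^i/2$ if $cw^i<2$, and $p_i=1/2$ otherwise.
> 2. Mark the tries independently with probabilities $p_i$, conditioned on the number of marks being odd.
> 3. Draw $i^*$ uniformly from the marked tries.
> 4. Set $w^*=\big[1-\prod_i(1-2p_i)\big]\,cw^{i^*}/(2p_{i^*})$.

Before conditioning, the number of marks in $\{k,\dots,I\}$ is odd with probability $[1-\prod_{i\ge k}(1-2p_i)]/2$. Step 2 can thus be carried out sequentially in $O(I)$ operations.

**Theorem 3.3.** *The parity rule is valid for every $c>0$. Suppose that $w<2\mu$ a.s., where $\mu$ is a median of $w$ under $\pi$. Then $\rho=E|1-w/\mu|$, and for every $I$ the rejection probability $R$ of the parity rule with $c=1/\mu$ satisfies*

$$\frac{\rho^I}{2}\le R_I^*\le R\le\frac{\rho^I}{1-\rho^I}.$$

The proof is in Appendix C. Our last result, proved in Appendix D, shows that tuning cannot be avoided.

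**Theorem 3.4.** *Let $F_1$ and $F_2$ be the laws on $\{1,2\}$ that give mass $1/5$ and $1/2$, respectively, to the value 2. Their optimal rates are $\rho_1=1/5$ and $\rho_2=1/4$. No sequence of valid rules has $\limsup_IR^{1/I}\le\rho_k$ under $F_k$ for both $k=1$ and $k=2$.*

## 4 Optimal Rules for MTiPMMH

Consider a state space model with prior density $p(\theta)$, data $y_{1:T}$, and proposal density $q(\theta)$. One try draws $\theta$, runs a particle filter with $K$ state particles, and selects a trajectory $x_{1:T}$. Its weight is

$$w=p(\theta)\,\hat p(y_{1:T}|\theta)/q(\theta), \tag{5}$$

where $\hat p$ is the filter's likelihood estimate. As in KW, we assume that the model and proposal densities are positive and finite, and that $p(y_{1:T})<\infty$.

Regard all the random variables of one try as a single point. Their law and the weight (5) form a model in the sense of Section 2.1, with $Z=p(y_{1:T})$. The $(\theta,x_{1:T})$-marginal of its target is the posterior (Andrieu et al., 2010, Theorem 4). Algorithm 1 with KW's rule is then MTiPMMH.

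**Corollary 4.1.** *Fix $T$ and $K$. Under the above assumptions, MTiPMMH with any valid rule has $p(\theta,x_{1:T}|y_{1:T})$ as its stationary marginal. Theorems 3.1–3.3 hold, under their stated conditions, for the weight (5). They remain true if $C$ is defined using functions of the static parameter alone.*

*Proof.* Only the last claim needs an argument. The posterior of $\theta$ is atomless, so the cells in the proof of Proposition 2.1(c) can be defined through $\theta$. Thus $R\le C\le\Lambda$ still holds. □

For example, $b<\infty$ for the bootstrap filter if $p(\theta)/q(\theta)$ and the observation densities are bounded.

## 5 Examples

### 5.1 A Gaussian Target

Let $\pi$ be standard normal on $\mathbb R^2$, and let $q$ be centered normal with twice the covariance. Then $w=d\pi/dq$ is uniform on $(0,2)$ under $q$, and $\mu=\sqrt2$. Theorem 3.3 applies with $\rho=\sqrt2-1$. The stationary probabilities of repeating a sample are as follows.

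| Sampler | Probability | $I=10$ | $I=30$ |
|---|---|---|---|
| KW's rule (normal approximation) | $\sim(3\pi I)^{-1/2}$ | $0.10$ | $0.06$ |
| Thinned chain, by (2) | $2^{1-I}/(I+2)$ | $1.6\times10^{-4}$ | $5.8\times10^{-11}$ |
| Parity rule | $\le\rho^I/(1-\rho^I)$ | $1.5\times10^{-4}$ | $3.3\times10^{-12}$ |
| Any valid rule | $\ge\rho^I/2$ | $7.4\times10^{-5}$ | $1.6\times10^{-12}$ |

### 5.2 Rare Large Weights

Let $w=4$ with probability $\varepsilon$, and $w=1$ otherwise. For $\varepsilon=0.01$ we have $m_1=0.03$, while $m_2=Var(w)/Ew^2>0.077$. So the supremum over $r$ is needed. In general $m_r\le\min\{\varepsilon3^r,(3/4)^r\}$. As $\varepsilon\downarrow0$, therefore, $\rho$ tends to 0, while the thinned chain's rate tends to $3/4$.

Next let $w$ be a standard exponential variable $X$ with probability $\varepsilon$, and 1 otherwise. Then $\tau=1$ and $L(\tau)\ge e^{-1}$. With $c=1\wedge(2/r)$, we have $|1-c|^r\le e^{-2}$ and

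$$E|1-cX|^r\le1+c^re^{-1/c}\,\Gamma(r+1).$$

The right side is bounded in $r$ by Stirling's formula. Hence $\rho\le e^{-2}+O(\varepsilon)$, and the term $L(\tau)$ in (4) is needed too.

## 6 Discussion

The slow approach of MTiPMMH to i.i.d. sampling comes from averaging the weights. With the same tries and the same acceptance test, the rejection probability can be made exponentially small whenever $w$ has an exponential moment, and (4) is the limit of this improvement. The term $\rho$ comes from the requirement that the rule be valid in other models too. The term $L(\tau)$ comes from batches in which one try outweighs all the others together.

The lower bounds concern rules that see only the weights of the new batch. They do not cover samplers that consult the current state when selecting a candidate, or that use the positions of the tries. The upper bounds count tries, with the model fixed. Outside the setting of Theorem 3.3, we give no bound on the cost of evaluating the rule, or on how large $I$ must be. An efficient construction for general $F$ remains open.

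## Appendix A Proof of Theorem 3.1

Multiplying $w$ by a constant changes none of $R_I^*$, $C_I^*$, $\Lambda_I^*$, $\rho$, and $L(\tau)$. We therefore assume in Appendices A and B that $Ew=1$.

If $\tau=0$, then $L(\tau)=1$. Suppose that $\tau>0$, so that $L(\tau)<1$. For $r\ge1$, the quantity $|1-x/r|^r$ is at most $e^{-x}$ for $x\in[0,1]$, and at most $e^x$ for all $x\ge0$. Taking $c=\varepsilon/r$ gives

$$\rho\le L(\varepsilon)+E[e^{\varepsilon w};\,w>1/\varepsilon]=1-\varepsilon+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

Hence $\rho<1$. It remains to prove (4) and the claim for $\tau=\infty$.

### A.1 The Lower Bound

**Lemma A.1.** *Let $r>1$ and $Ew^r<\infty$. Then $E|1-W_h|^r\ge m_r^I$ for every symmetric $h\ge0$.*

*Proof.* We may assume that $W_h\in L^r$ and $m_r>0$. Let $c$ attain $m_r$, and put
$$\psi(u)=\operatorname{sgn}(1-cu)\,|1-cu|^{r-1}.$$
The first-order condition is $E[w\psi(w)]=0$. Thus $E\psi(w)=E[(1-cw)\psi(w)]=m_r$, and also $E|\psi(w)|^{r/(r-1)}=m_r$.

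Each term $w^ih(w^{-i})$ lies in $L^r$. Integrating over $w^i$ first shows that it is orthogonal to $\prod_k\psi(w^k)$. By Hölder's inequality,

$$m_r^I=E\Big[(1-W_h)\prod_k\psi(w^k)\Big]\le\|1-W_h\|_r\;m_r^{I(r-1)/r}.\qquad\square$$

Consider any sequence of valid rules. Take $h$ from Proposition 3.1, and scale so that $EW_h=Ew^*=1$. By Proposition 2.1(a), Jensen's inequality, and superadditivity of $(x-1)_+$ on $[0,\infty)$,

$$R\ge\tfrac12E|W_h-1|=E(W_h-1)_+\ge I\,E\big(w^1h(w^{-1})-1\big)_+\ge I\,E(h-1)_+. \tag{6}$$

*The term $\rho$.* Suppose that $\tau>0$, so that all moments of $w$ are finite. Put $D=1-W_{h\wedge1}$ and $S=\sum_iw^i$. Then $|D|\le1+S$, and $E|D|\le3R$ by (6). For $r,k>1$, Lemma A.1 and Hölder's inequality give

$$m_r^I\le(E|D|)^{1-1/k}\big(E|D|^{k(r-1)+1}\big)^{1/k}\le(3R)^{1-1/k}\,O(I^r).$$

Let $I\uparrow\infty$ and then $k\uparrow\infty$. This gives $\liminf R^{1/I}\ge m_r$ for all $r>1$. Since $m_r\ge m_1^r$, we obtain

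$$\liminf_{I\uparrow\infty}R^{1/I}\ge\rho. \tag{7}$$

*The term $L(\tau)$.* Now let $\tau<\infty$, possibly $\tau=0$. Suppose for a contradiction that $R\le\gamma^I$ for all large $I$, where $\gamma<L(\tau)$. Choose $t>\tau$ with $L(t)>\gamma$. Let $F_t(du)=e^{-tu}F(du)/L(t)$, and let $\mu_t$ be its mean. Fix $0<\eta<1\wedge\mu_t$.

The density of $F_t^{\otimes I}$ with respect to $F^{\otimes I}$ is at most $L(t)^{-I}$. So $W_h\to1$ in probability under $F_t^{\otimes I}$, by (6). Together with the law of large numbers, this shows that with $F_t^{\otimes I}$-probability tending to 1,

$$W_h\ge1-\eta,\qquad S\le I(\mu_t+\eta),\qquad\min_i(S-w^i)\ge I(\mu_t-\eta).$$

Put $a=(\mu_t+\eta)/(1-\eta)$. On this event, some $w^{-i}$ belongs to

$$\mathcal H=\Big\{v:\ h(v)\ge\frac1{aI},\ \ \sum_kv_k\ge I(\mu_t-\eta)\Big\}.$$

Thus $F_t^{\otimes(I-1)}(\mathcal H)\ge1/(2I)$ for large $I$. Changing measure back to $F$ and using (6), we get

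$$\gamma^I\ge R\ge I\eta\,P\{w\ge(1+\eta)aI\}\;\frac{L(t)^{I-1}e^{tI(\mu_t-\eta)}}{2I}.$$

Hence $P\{w\ge(1+\eta)aI\}\le e^{-tI(\mu_t-\eta)}$ for all large $I$. This implies $\tau\ge t(\mu_t-\eta)/((1+\eta)a)$. Letting $\eta\downarrow0$ gives $\tau\ge t$, a contradiction.

This proves "$\ge$" in (4). By (7), the claim for $\tau=\infty$ will follow from the upper bound.

### A.2 Preliminary Lemmas for the Upper Bound

We may assume that $\max\{\rho,L(\tau)\}<1$. Fix $\gamma$ strictly between this number and 1. We first round the weights, so that a batch is described by finitely many coordinates. We then obtain a function $h$ with $W_h\approx1$ from an identity between holomorphic functions of these coordinates.

Choose $t\in(0,\tau)$ with $L(t)<\gamma$. Then choose $M_0\ge1$ and $\delta\in(0,1]$ such that

$$e^{2t\delta}\big(L(t)+E[e^{tw};\,w>M_0-1]\big)\le\gamma. \tag{8}$$

Put $\lambda_0=\delta\gamma/(M_0+1)$.

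Consider a grid $v_\ell=\ell M/g$, $\ell=0,\dots,g$, where $M\ge M_0$ and $M/g\le\delta$. Given $w$, define $(v,y)$ as follows.

- If $w\le M$, round $w$ at random to an adjacent grid point $v$ so that $E[v|w]=w$, and set $y=0$.
- If $w>M$, set $v=0$ and $y=w$.

The rounded weight $\tilde w=v+y$ satisfies $E[\tilde w|w]=w$ and $|\tilde w-w|\le\delta$. Different tries are rounded independently. All moments of $w$ are finite, so we can take $M$ and then $g$ large enough that $Ey\le\gamma$ and

$$(\rho/\gamma)^{\lambda_0}+(2/\gamma)\|v-w\|_{1/\lambda_0}+2M_0(Ey/\gamma)^{\lambda_0}<1. \tag{9}$$

If $b<\infty$, we also take $M\ge b$.

Write points of $\mathbb C^{g+2}$ as $z=(z_0,\dots,z_g,z_\infty)$. Encode a rounded weight by the vector $\xi$ with $\xi_\ell=1\{v=v_\ell\}$ for $\ell\le g$ and $\xi_\infty=y$. Define the linear forms

$$s(z)=\sum_{\ell\le g}z_\ell,\qquad u(z)=\sum_{\ell\le g}v_\ell z_\ell+z_\infty,$$

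$$d(z)=\sum_{v_\ell\le M_0}v_\ell z_\ell-\sum_{v_\ell>M_0}v_\ell z_\ell-z_\infty.$$

Then $s(\xi)=1$ and $u(\xi)=\tilde w$. Also, $d(\xi)=\tilde w$ if $\tilde w\le M_0$, and $d(\xi)=-\tilde w$ otherwise. The mean $p=E\xi$ has $s(p)=1$ and $d(p)\ge-1$. Let

$$\mathcal X=\{x\in[0,\infty)^{g+2}:\ s(x)=1,\ d(x)\ge\delta\}.$$

This set is compact and convex, and $x_\infty\le M_0$ on it. Chernoff's bound and (8) give

$$P\Big\{N^{-1}\sum_{i=1}^N\xi^i\notin\mathcal X\Big\}\le\big(e^{t\delta}Ee^{-t\,d(\xi)}\big)^N\le\gamma^N. \tag{10}$$

In particular, $\mathcal X$ is nonempty.

We use two classical facts (Hörmander, 1990, Sections 2.4, 2.5, and 7.2).

**(H1)** Let $\Omega\subset\mathbb C^n$ be a logarithmically convex union of open polydiscs centered at 0. Then $\Omega$ is a domain of holomorphy. Every holomorphic function on $\Omega$ is the sum of its Taylor series $\sum_k\alpha_kz^k$ at 0, and $\sum_k\sup|\alpha_kz^k|<\infty$, where the supremum is over any compact subset of $\Omega$.

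**(H2)** (Cartan) If $f_1$ and $f_2$ are holomorphic on a domain of holomorphy and have no common zero there, then $Af_1+Bf_2=1$ for some holomorphic $A$ and $B$ on that domain.

**Lemma A.2.** *There are real power series $A=\sum_k\alpha_kz^k$ and $B=\sum_k\beta_kz^k$, and numbers $\eta>0$ and $\sigma>1$, with the following properties. On each polydisc $\{|z_\ell|<x_\ell+\eta\text{ for all }\ell\}$ with $x\in\mathcal X$, both series converge absolutely and*

$$A\,(1-s)+B\,u=1. \tag{11}$$

*Furthermore,*

$$\sum_k|\alpha_k|\,\gamma^{-|k|}p^k<\infty,\qquad\sum_k|\beta_k|\,\sigma^{|k|}\sup_{x\in\mathcal X}x^k<\infty. \tag{12}$$

*Proof.* We first show that there are no $z\in\mathbb C^{g+2}$, $x\in\mathcal X$, and $\lambda\in[0,1]$ such that

$$s(z)=1,\qquad u(z)=0,\qquad|z_\ell|\le x_\ell^{1-\lambda}(p_\ell/\gamma)^\lambda\ \text{ for all }\ell. \tag{13}$$

Here $0^0=1$. Suppose that (13) holds.

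*Case 1: $\lambda<\lambda_0$.* By the AM-GM inequality, $|z_\ell|\le x'_\ell$, where $x'=x+\lambda p/\gamma$. The numbers $x'_\ell-\operatorname{Re}z_\ell$, $\ell\le g$, are nonnegative and sum to $\lambda/\gamma$. Use this for the coordinates with $v_\ell\le M_0$, and use $\operatorname{Re}z_\ell\ge-x'_\ell$ for the others. We get

$$\operatorname{Re}u(z)\ge d(x')-M_0\lambda/\gamma\ge\delta-(M_0+1)\lambda/\gamma>0,$$

which contradicts $u(z)=0$.

*Case 2: $\lambda\ge\lambda_0$.* Put $r=1/\lambda$, and let $c$ attain $m_r$. Since $|1-c|\le m_r^{1/r}\le1$, we have $c\in[0,2]$. By the inequalities of Hölder and Minkowski,

$$\begin{aligned}
1=|s(z)-c\,u(z)|&\le\sum_{\ell\le g}|1-cv_\ell|\,x_\ell^{1-\lambda}(p_\ell/\gamma)^\lambda+2|z_\infty|\\
&\le\gamma^{-\lambda}\|1-cv\|_r+2M_0(Ey/\gamma)^\lambda\\
&\le(\rho/\gamma)^\lambda+(2/\gamma)\|v-w\|_r+2M_0(Ey/\gamma)^\lambda.
\end{aligned}$$

This contradicts (9).

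For $\eta>0$, define

$$\Omega_\eta=\bigcup_{x\in\mathcal X,\ \lambda\in[0,1]}\big\{z:\ |z_\ell|<(x_\ell+\eta)^{1-\lambda}(p_\ell/\gamma+\eta)^\lambda\text{ for all }\ell\big\}.$$

A weighted geometric mean of two vectors $x+\eta$ and $\hat x+\eta$ is coordinatewise at most the corresponding arithmetic mean. Since $\mathcal X$ is convex, $\Omega_\eta$ is logarithmically convex.

Suppose that every $\Omega_\eta$ contained a common zero of $1-s$ and $u$. Let $\eta\downarrow0$ along a sequence on which the zero $z$ and the associated $(x,\lambda)$ converge. The limit would satisfy (13). Hence some $\Omega_\eta$ contains no common zero.

On this domain, (H1) and (H2) give (11). Since $s$ and $u$ have real coefficients, we may replace the Taylor coefficients of $A$ and $B$ by their real parts. The domain contains $p/\gamma$, and it contains $\sigma\mathcal X$ for some $\sigma>1$. Thus (12) follows from (H1). □

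Let $A_n$ and $B_n$ be the homogeneous parts of degree $n$. By (11), $A_0=1$ and $A_n=sA_{n-1}-uB_{n-1}$. With $N=I-1$, it follows that

$$A_I=s^I-uH_N,\qquad H_N=\sum_{n=0}^NB_ns^{N-n}.$$

For a homogeneous polynomial $G$ of degree $n$, let $G[\xi^1,\dots,\xi^n]$ be the symmetric multilinear form with $G[z,\dots,z]=G(z)$. The preceding identity becomes

$$A_I[\xi^{1:I}]=1-I^{-1}\sum_{i=1}^I\tilde w^i\,H_N[\xi^{-i}]. \tag{14}$$

The multilinear form of a monomial $z^k$ is nonnegative at $\xi^{1:I}$, and it has mean $p^k$ by independence. So (12) gives

$$E\big|A_I[\xi^{1:I}]\big|\le\sum_{|k|=I}|\alpha_k|p^k=O(\gamma^I). \tag{15}$$

To turn (14) into a rule, we need $H_N$ to be nonnegative on most batches.

**Lemma A.3.** *There is $\kappa<\infty$ such that, for all large $N$, we have $0\le H_N[\xi^{1:N}]\le\kappa$ whenever $\xi^1,\dots,\xi^N$ encode rounded weights and their average $x$ lies in $\mathcal X$.*

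*Proof.* Put $n_\ell=Nx_\ell$ for $\ell\le g$, and let $(a)_n$ denote the falling factorial. Let $Y_j$ be the sum of $y^{i_1}\cdots y^{i_j}$ over ordered $j$-tuples of distinct indices, with $Y_0=1$. Only tries with $v=0$ can have $y>0$. Therefore $H_N[\xi^{1:N}]=\sum_{|k|\le N}\beta_kU_k$, where, for $n=|k|$ and $j=k_\infty$,

$$U_k=(z^ks^{N-n})[\xi^{1:N}]=\frac{Y_j\,(n_0-j)_{k_0}\prod_{\ell=1}^g(n_\ell)_{k_\ell}}{(N)_n}. \tag{16}$$

Note that $Y_j=0$ if $j>n_0$.

We claim that

$$0\le U_k\le2(n^2+1)^{g+1}x^k. \tag{17}$$

We may assume that $j\le n_0$. Maclaurin's inequality gives $Y_j\le(n_0)_j(x_\infty/x_0)^j$, where the last factor is 1 if $j=0$. Hence $U_k$ is at most $(x_\infty/x_0)^j$ times

$$(n_0)_{j+k_0}\prod_{\ell=1}^g(n_\ell)_{k_\ell}\Big/(N)_n.$$

This is the probability of a prescribed sequence of grid values in $n$ draws without replacement from $v^1,\dots,v^N$. With replacement, the same sequence has probability $x_0^{j+k_0}\prod_{\ell=1}^gx_\ell^{k_\ell}$.

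If $n^2\le N$, the first probability is at most $N^n/(N)_n\le2$ times the second. In all cases it is at most $(N+1)^{g+1}$ times the second. Indeed, sampling without replacement is obtained by conditioning $N$ independent draws to have the counts $n_\ell$. This event has probability at least $(N+1)^{-(g+1)}$ (Cover and Thomas, 2006, Section 11.1). The two bounds together prove (17).

Put $y_j=Y_j/N^j$. Then $y_0=1$, $y_1=x_\infty$, and $y_{j+1}\le x_\infty y_j$. For fixed $k$, (16) shows that

$$U_k-y_{k_\infty}\prod_{\ell\le g}x_\ell^{k_\ell}\to0\qquad(N\uparrow\infty),$$

uniformly over the batches considered. The subtracted term is at most $x^k$. By (12), (17), and dominated convergence, $H_N[\xi^{1:N}]$ is uniformly bounded, and uniformly

$$H_N[\xi^{1:N}]=\sum_k\beta_k\,y_{k_\infty}\prod_{\ell\le g}x_\ell^{k_\ell}+o(1). \tag{18}$$

Let $a=\sum_{\ell\le g}v_\ell x_\ell$. Since $x\in\mathcal X$, we have $x_\infty+\delta\le a\le M$. By (11), $B(x_0,\dots,x_g,\zeta)=1/(a+\zeta)$ for small $\zeta$. Comparing coefficients of $\zeta^j$ shows that the sum in (18) equals

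$$\sum_{j\ge0}\frac{(-1)^jy_j}{a^{j+1}}\ \ge\ \frac1a-\frac{x_\infty}{a^2}\ \ge\ \frac{\delta}{M^2}.$$

The first inequality holds because the series alternates and its terms decrease in absolute value. □

### A.3 Completing the Proof of Theorem 3.1

For large $I$, define $\tilde h(\tilde w^{-i})=H_{I-1}[\xi^{-i}]/I$ if the average of $\xi^{-i}$ lies in $\mathcal X$, and $\tilde h=0$ otherwise. By Lemma A.3, $0\le\tilde h\le\kappa/I$. Put

$$\varepsilon_I=E\big|1-W_{\tilde h}(\tilde w^{1:I})\big|.$$

If all $I$ leave-one-out averages lie in $\mathcal X$, then $1-W_{\tilde h}=A_I[\xi^{1:I}]$ by (14). By (10), the complementary event has probability at most $I\gamma^{I-1}$. On that event we use $|1-W_{\tilde h}|\le1+\kappa I^{-1}\sum_i\tilde w^i$. This bound has $L^r$ norm bounded in $I$, for every finite $r$. Thus (15) and Hölder's inequality give

$$\varepsilon_I=O(\gamma^I)+O\big((I\gamma^{I-1})^{1-1/r}\big)$$

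for every $r>1$. Hence

$$\limsup_{I\uparrow\infty}\varepsilon_I^{1/I}\le\gamma. \tag{19}$$

Finally, average over the rounding and add a small constant:

$$h(w^{-i})=E[\tilde h(\tilde w^{-i})\mid w^{-i}]+\gamma^I/I. \tag{20}$$

This function is defined on all of $(0,\infty)^{I-1}$. It is symmetric, bounded, and positive, so the $h$-rule is valid by Proposition 3.1. The roundings are independent and unbiased, so

$$W_h=E[W_{\tilde h}(\tilde w^{1:I})\mid w^{1:I}]+\gamma^II^{-1}\sum_iw^i. \tag{21}$$

Therefore $E|1-W_h|\le\varepsilon_I+\gamma^I$. Proposition 2.1(a) gives $R\le(\varepsilon_I+\gamma^I)/(1-\varepsilon_I-\gamma^I)$ for large $I$. Letting $\gamma$ decrease to $\max\{\rho,L(\tau)\}$ proves (4). □

## Appendix B Proof of Theorem 3.2

Consider a valid rule. If $w^*$ is unbounded, then $\Lambda=1\ge\rho^I$. Otherwise, scale so that $\operatorname{ess\,sup}w^*=1$. Then $0\le W_h\le1$ a.s., and Lemma A.1 gives

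$$\Lambda=E(1-W_h)\ge E(1-W_h)^r\ge m_r^I$$

for all $r>1$. Since $m_r\ge m_1^r$, it follows that $\Lambda_I^*\ge\rho^I$.

By (7) and Proposition 2.1(c), the three limits follow once we show that $\limsup(\Lambda_I^*)^{1/I}\le\rho$. Fix $\gamma\in(\rho,1)$, and take $\tilde h$ from Appendix A.3 with $M\ge b$. Let $V$ be the finite set of values that $\tilde w$ takes with positive probability, and let $p_{\min}$ be the least of these probabilities. For $v\in V^{I-1}$, put

$$D(v)=\max\Big\{1,\ \max_{a\in V}W_{\tilde h}(a,v)\Big\},\qquad\hat h(v)=\tilde h(v)/D(v).$$

Set $\hat h=0$ elsewhere.

On $V^I$ we have $D(\tilde w^{-i})\ge W_{\tilde h}(\tilde w^{1:I})$ for each $i$, so $W_{\hat h}\le1$. Since $\max V\ge E\tilde w=1$, we also have $D\ge\tilde h$. Hence $\tilde h-\hat h=(\tilde h/D)(D-1)\le D-1$. Moreover, $E(D-1)\le\varepsilon_I/p_{\min}$. Therefore

$$EW_{\hat h}=I\,E\hat h\ge1-(1+I/p_{\min})\,\varepsilon_I.$$

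Define $h$ by (20) with $\hat h$ in place of $\tilde h$. By (21), $W_h\le1+b\gamma^I$ a.s. The $h$-rule thus has

$$\Lambda\le(1+I/p_{\min})\,\varepsilon_I+b\gamma^I.$$

Now use (19), and let $\gamma\downarrow\rho$.

For the last claim, put $\phi(c)=E|1-cw|$. If $0\le c\le2/b$, then $|1-cw|\le1$, so $\rho\le\phi(c)$. In particular, $\rho\le\phi(1/b)=1-1/b$. At $1/b$, the convex function $\phi$ has left derivative $-1$ and right derivative $2\pi\{w=b\}-1$. If the latter is negative, a slightly larger $c$ gives $\rho<1-1/b$. Otherwise $1/b$ minimizes $\phi$, and $\rho\ge m_1=1-1/b$. □

## Appendix C Proof of Theorem 3.3

Let $N_i$ be the number of marks outside $i$ before conditioning. The bracket in step 4 of Algorithm 2 is twice the probability of an odd total. Hence

$$E[w^*1\{i^*=i\}\mid w^{1:I}]=w^i\cdot c\,E\Big[\frac{1\{N_i\text{ even}\}}{N_i+1}\,\Big|\,w^{-i}\Big].$$

This is (3) with $0<h\le c$, so the rule is valid.

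We have $E|1-cw|=Z\int|1/w-c|\,d\pi$, which is minimized at $c=1/\mu$. For this $c$, the assumption gives $|1-cw|<1$ a.s. Thus $m_r\le m_1$ for all $r\ge1$, and $\rho=m_1<1$. Also $w^*=1-\prod_i(1-cw^i)$, so $E|w^*-1|=\rho^I$. Proposition 2.1(a) now gives the upper bound.

For any valid rule, with $h$ scaled so that $EW_h=1$, the first inequality in (6) gives $R\ge E|1-W_h|/2$. By Lemma A.1,

$$E|1-W_{h\wedge n}|^r\ge m_r^I\ge m_1^{rI}.$$

Let $r\downarrow1$ and then $n\uparrow\infty$. Dominated convergence gives $E|1-W_h|\ge\rho^I$. □

## Appendix D Proof of Theorem 3.4

Suppose that $w\in\{1,2\}$ with $P\{w=2\}=p$. Then $E|1-cw|$ is minimized at $c=1/2$ or $c=1$, and $|1-cw|\le1$ in both cases. So $\rho=\min\{p,(1-p)/2\}$, which gives $\rho_1$ and $\rho_2$.

Suppose that one sequence of valid rules attains both rates. The function $h$ of Proposition 3.1 is the same in the two models. Let $a_k$ be the mean of $W_h$ under $F_k$, and put $D_k=1-W_h/a_k$. For $x\in\{1,2\}^I$, let $n(x)$ be the number of entries equal to 1. The first inequality in (6) gives

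$$\sum_x4^{n(x)}|D_1(x)|\le e^{o(I)},\qquad\sum_x|D_2(x)|\le2^{-I}e^{o(I)}. \tag{22}$$

At least $2^I/(I+1)$ points have $n(x)=\lceil I/2\rceil$. By (22), one of them has $|D_1(x)|+|D_2(x)|\le4^{-I}e^{o(I)}$. Hence $\kappa=a_1/a_2$ satisfies $|1-\kappa|\le4^{-I}e^{o(I)}$. Note also that $D_2=1-\kappa+\kappa D_1$.

The signed measure $\nu=2\delta_1-\delta_2$ has total mass 1 and first moment 0. Thus $\int W_h\,d\nu^{\otimes I}=0$, and

$$1=\int D_2\,d\nu^{\otimes I}\le\sum_x2^{n(x)}|D_2(x)|.$$

By (22), the terms with $n(x)\le I/2$ contribute at most $2^{-I/2}e^{o(I)}$. The other terms contribute at most $3^I|1-\kappa|+\kappa2^{-I/2}e^{o(I)}$. Both bounds tend to 0, a contradiction. □
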